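# On the Number of Variables in Hull Formulations of Two-Stage Distributionally Robust Disjunctive Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The hull formulation of a two-stage distributionally robust disjunctive program (TSDR-DP) copies the variables once for each scenario and each term of the disjunction. With $p$ binary first-stage variables, $q$ recourse variables, $S$ scenarios and $H\ge 2$ terms, the copies amount to $S(Hq+(H-1)(p+1))$ auxiliary variables. We ask whether scenarios or terms can share these copies if many more constraints are allowed. We show that in the worst case they cannot. Let $q$, $S$ and $H$ be polynomially bounded in $p$, and let every scenario have positive probability under some distribution in the ambiguity set. We construct instances for which every extended formulation of the hull relaxation with at most $2^{p^{\epsilon'}}$ inequalities, for a constant $\epsilon'>0$, needs a $1-o(1)$ fraction of this number of variables. The bound survives a polynomially small additive error. If $H$ is at least a fixed power of $p$, it holds for every valid formulation of that size that is at least as strong, including those with cuts across scenarios. We also apply the result to semi-continuous recourse.

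*Keywords:* distributionally robust disjunctive programs, extended formulations, auxiliary variables, lower bounds, sunflower lemma

## 1. Introduction

Bansal and Mehrotra (2019) introduced TSDR-DPs, which extend the mixed binary models of Bansal et al. (2018). We consider the problem

$$\min\Big\{c^Tx+\mathcal Q(x): x\in\{0,1\}^p\Big\},\qquad \mathcal Q(x):=\max_{P\in\mathfrak P}\sum_{\omega\in\Omega}P(\omega)\,\mathcal Q_\omega(x), \tag{1}$$

where

$$\mathcal Q_\omega(x):=\min\Big\{g_\omega^Ty:\ y\in\mathbb R^q_+,\ \bigvee_{h=1}^{H}\big(W^h_\omega y+T^h_\omega x\ge r^h_\omega\big)\Big\}. \tag{2}$$

First-stage constraints are omitted because our lower bounds do not need them. We make three assumptions.

1. The number of scenarios $S:=|\Omega|$ is finite.
2. We have $g_\omega\ge0$, and (2) is feasible for every binary $x$.
3. The ambiguity set $\mathfrak P$ is compact and nonempty, and $\kappa:=\min_\omega\max_{P\in\mathfrak P}P(\omega)>0$.

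Following Balas (1998), Bansal and Mehrotra replace (2) by a linear program with one copy of $x$ and $y$ for each term:

$$\underline{\mathcal Q}_\omega(x):=\min\left\{\sum_h g_\omega^Ty^h:\ \begin{array}{l}\sum_h x^h=x,\quad \sum_h\lambda^h=1,\\ W^h_\omega y^h+T^h_\omega x^h\ge\lambda^hr^h_\omega\ \ \text{for all } h,\\ 0\le x^h\le\lambda^h\mathbf 1,\ \ y^h\ge0\ \ \text{for all } h\end{array}\right\}. \tag{3}$$

This function is convex on $[0,1]^p$ and equals $\mathcal Q_\omega$ at binary points. Once the equations are used to eliminate variables, the $S$ systems (3) contain

$$k_{\rm hull}:=S\big(Hq+(H-1)(p+1)\big)$$

auxiliary variables. All scenarios and all terms copy the same vector $x$. This paper asks whether they can share their copies.

To state the question precisely, let $\overline{\mathcal Q}_\omega$ be the largest convex function on $[0,1]^p$ that equals $\mathcal Q_\omega$ at binary points. It is the strongest relaxation obtainable by treating scenario $\omega$ alone, as in dual decomposition (Carøe and Schultz, 1999). Define $\underline{\mathcal Q}$ and $\overline{\mathcal Q}$ from $\underline{\mathcal Q}_\omega$ and $\overline{\mathcal Q}_\omega$ as in (1). Then $\underline{\mathcal Q}\le\overline{\mathcal Q}$, and both equal $\mathcal Q$ at binary points.

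**Definition 1.** A *formulation* with $k$ auxiliary variables and $N$ inequalities is a polyhedron $\mathcal R\subseteq[0,1]^p\times\mathbb R\times\mathbb R^k$, in variables $(x,\theta,z)$, described by $N$ linear inequalities and any number of equations. It is

- *valid* if its projection onto $(x,\theta)$ contains $(x,\mathcal Q(x))$ for every binary $x$;
- *scenario-wise valid* if this projection contains $(x,\overline{\mathcal Q}(x))$ for every $x\in[0,1]^p$;
- *$\gamma$-strong* if $\theta\ge\underline{\mathcal Q}(x)-\gamma$ at every point of $\mathcal R$.

The variables $z$ may have any meaning and may mix scenarios freely. Every extended formulation of the epigraph of $\underline{\mathcal Q}$ is scenario-wise valid and $0$-strong. A valid formulation may in addition use cuts that combine several scenarios with the integrality of $x$. By separation, $\mathcal R$ is $\gamma$-strong exactly when, for every cost vector $c$, its linear programming bound is at most $\gamma$ below the hull bound.

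Our results are as follows. Fix $0<\epsilon<1$, and let $q,S,H\le p^{1/\epsilon}$ and $H\ge2$. There is a constant $\epsilon'>0$ such that, for each row of the table, there are instances on which every $\kappa p^{-\epsilon}$-strong formulation of the stated type with at most $2^{p^{\epsilon'}}$ inequalities obeys the stated bound.

| Type of formulation | Further condition | Auxiliary variables needed |
|---|---|---|
| scenario-wise valid | none | $(1-o(1))\,k_{\rm hull}$ |
| valid | $H\ge p^\epsilon$ | $(1-o(1))\,k_{\rm hull}$ |
| valid | $q\ge p^\epsilon$ | $(1-o(1))\,SHq$ |
| valid | $S\le p^{1-\epsilon}$ | $(1-o(1))\,S(H-1)(p+q)$ |

The instances are explicit, have fixed recourse and data in $\{0,\pm1\}$, and do not depend on $\mathfrak P$. The first two rows are asymptotically tight for the usual polyhedral ambiguity sets. Indeed, modeling the maximum in (1) takes no further variables when $\mathfrak P$ is a singleton or the whole simplex, and it takes $S+1$ dual variables for a Kantorovich ball.

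### 1.1 Motivation and earlier work

The variables in (3) can always be projected out, at the price of adding cuts. A single-cut L-shaped master keeps only $\theta$, and a multicut master (Birge and Louveaux, 1988) keeps one variable per scenario. One might hope for an intermediate formulation with $o(k_{\rm hull})$ well-chosen aggregate variables and polynomially many cuts. Our results rule this out in general. The following earlier work is closest.

*1) Unions of two polytopes.* Conforti et al. (2020) proved that a polynomial-size formulation of the convex hull of two polytopes in $\mathbb R^d$ can require $\Omega(d)$ additional variables. They also obtained $\Omega(d/\log d)$ for constant-factor approximations, a coarser notion than ours. Their proofs count facets, and this method cannot give a factor $S$. In the robust case, for example, the epigraph of $\underline{\mathcal Q}$ is an intersection of $S$ polyhedra, so the facet counts add and $S$ enters the bound only through $\log S$. We know of no earlier bound on the number of variables that is proportional to the number of scenarios or terms.

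*2) Extension complexity.* Kwan et al. (2022) constructed polytopes with at most $n$ vertices and dimension $n^{o(1)}$ whose extensions need $n^{1-o(1)}$ inequalities. Such bounds leave open formulations with many inequalities and few variables. Additivity over blocks also cannot be assumed: for the number of inequalities it fails even for Cartesian products (Liu, 2026).

*3) Techniques.* We study a formulation through its slacks, as did Yannakakis (1991). We use squared inequalities as in Fiorini et al. (2015), with a shift as in Braun et al. (2015). The use of sunflowers to simplify sets of large support goes back to Razborov (1985); see also Lovett et al. (2022). Our set systems are the polynomial designs of Nisan and Wigderson (1994), and our last step is a trace argument of the kind used for perturbed identity matrices (Alon, 2009).

Our main new step shows that the slacks of any small, strong formulation of our instances approximately span the indicator functions attached to each scenario. We then arrange for these functions to be essentially orthogonal across scenarios, although all scenarios read the same short vector.

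**Remark 1.** As printed, system (11) of Bansal and Mehrotra (2019) omits the bounds $x^h\le\lambda^h\mathbf 1$, which are needed for exactness at binary points. For the disjunction $(y+x\ge2)\vee(y\ge1)$ at $x=1$, the choice $\lambda=(\frac12,\frac12)$, $x^1=1$, $x^2=0$ admits $y=\frac12$. Our proofs use only $x^h\ge0$ and $y^h\ge 0$, so Theorems 1 and 2 hold for either version.

### 1.2 An illustrative example

The following example shows that sharing is sometimes possible.

**Example 1.** Let $q=1$ and $\mathfrak P=\{P\}$. In scenario $\omega$, minimize $y$ subject to

$$\big(x_{i(\omega)}\ge1,\ y\ge t_\omega^1x\big)\ \vee\ \big(x_{i(\omega)}\le0,\ y\ge t_\omega^2x\big),$$

where $i(\omega)$ is an index and $t^1_\omega,t^2_\omega$ are nonnegative row vectors. As in Sherali and Adams (1990), introduce vectors $z^1,\dots,z^p\in\mathbb R^p$ with

$$z^i_i=x_i,\qquad 0\le z^i\le x_i\mathbf 1,\qquad 0\le x-z^i\le(1-x_i)\mathbf 1,$$

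$$\theta\ge\sum_\omega P(\omega)\big(t^1_\omega z^{i(\omega)}+t^2_\omega(x-z^{i(\omega)})\big).$$

The choice $z^i=x_ix$ shows that this formulation is valid. It is $0$-strong because $\lambda^1=x_{i(\omega)}$ and $x^1=z^{i(\omega)}$ extend to a solution of (3) with the displayed cost. Hence $p^2$ auxiliary variables serve any number of scenarios. □

### 1.3 Organization of this paper

Section 2 collects standard facts and notation. Section 3 proves a lower bound for general polyhedra, constructs the instances, and proves the main theorems. Section 4 treats semi-continuous recourse, and Section 5 lists the remaining questions.

## 2. Necessary Background

We use three classical results.

*Affine Farkas lemma* (Schrijver, 1986, Corollary 7.1h). Let a nonempty polyhedron be described by equations and by affine inequalities $f_1\ge0,\dots,f_N\ge0$. Every affine function that is nonnegative on it agrees there with a nonnegative combination of $1,f_1,\dots,f_N$.

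*Sunflower lemma* (Erdős and Rado, 1960). A sunflower is a family of distinct sets whose pairwise intersections all equal one set, called the core. Any family of more than $s!\,(L-1)^s$ sets of size $s$ contains a sunflower with $L$ members.

*Prime number theorem.* The largest prime not exceeding $t$ is $(1-o(1))t$.

Let $M$ be a prime, $\mathbb F=\mathbb Z/M\mathbb Z$ and $\Sigma=\mathbb F^2$. Write $\mathcal P_D$ for the space of polynomials over $\mathbb F$ of degree less than $D$. Throughout, $\ell$ is a positive integer with $M\ge4\ell$.

**Definition 2.** An *$\ell$-code* is a set $\mathcal C$ of maps $v:\mathbb F\to\Sigma$, called words, any two of which agree at fewer than $\ell$ points. The *signature* $\sigma(v)\in\{0,1\}^{M^9}$ is indexed by $\mathbb F^3\times\Sigma^3$. Its entry $(\xi_1,\xi_2,\xi_3,s_1,s_2,s_3)$ equals 1 exactly when $v(\xi_i)=s_i$ for $i=1,2,3$. We set $n:=|\mathcal C|$ and $K:=\operatorname{cone}\{\sigma(v):v\in\mathcal C\}$.

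A word is determined by its values at $\ell$ points, so $n\le M^{2\ell}$. Any set of pairs of polynomials from $\mathcal P_\ell$ is an $\ell$-code.

Fix $\Xi\subseteq\mathbb F$ with $|\Xi|=2\ell$. For a sign function $\chi:\Xi\times\Sigma\to\{\pm1\}$, define

$$F_\chi(v):=\Big(\sum_{\xi\in\Xi}\chi(\xi,v(\xi))\Big)^2\in[0,4\ell^2].$$

For $\zeta\in\mathbb F$ and $s\in\Sigma$, expanding the square gives

$$F_\chi(v)\,\mathbb 1[v(\zeta)=s]=\alpha_{\chi\zeta s}^T\,\sigma(v),\qquad \|\alpha_{\chi\zeta s}\|_1=4\ell^2M^4. \tag{4}$$

Here $\alpha_{\chi\zeta s}$ has entry $\chi(\xi,s_1)\chi(\xi',s_2)$ at index $(\xi,\xi',\zeta,s_1,s_2,s)$ for $\xi,\xi'\in\Xi$, and is zero elsewhere. In particular, $\alpha_{\chi\zeta s}$ is nonnegative on $K$.

For a finite set $U$, we give $\mathbb C^U$ the inner product $\mathbb E_u[\psi(u)\overline{\psi'(u)}]$, with $u$ uniform in $U$.

## 3. Lower Bounds on the Number of Auxiliary Variables

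### 3.1 Recovering indicator functions from slacks

The first lemma concerns a single scenario. The functions $f_i$ will be the slacks of a formulation at a set $U$ of test points.

**Lemma 1.** *For each $\ell$ there is a constant $C_\ell$ with the following property. Let $\mathcal C$ be an $\ell$-code, let $\phi:U\to\mathcal C$, and let $1_v$ be the indicator function of $\phi^{-1}(v)$. Let $f_0,\dots,f_N:U\to\mathbb R_+$ span a space $V$, where $\ln(N+1)\le M^{1/(4\ell)}$. Suppose that for all $\chi,\zeta,s$ there are multipliers $\mu_i^{\chi\zeta s}\ge0$ with*

$$\sum_i\mu_i^{\chi\zeta s}f_i(u)=F_\chi(\phi(u))\,\mathbb 1[\phi(u)(\zeta)=s]+M^{-3}\qquad\text{for all }u\in U. \tag{5}$$

*Then $\sum_{v\in\mathcal C}\operatorname{dist}(1_v,V)^2\le C_\ell M^{-1/2}$.*

*Proof.* Set

$$L:=\big\lceil4^\ell\ln(4\ell(N+1)n)\big\rceil,\qquad t:=(2\ell)!\,L^{2\ell}.$$

Since $n\le M^{2\ell}$, we have $L=O(M^{1/(4\ell)})$ and $t=O(M^{1/2})$, with constants depending only on $\ell$.

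Identify each word $v$ with the set $\{(\xi,v(\xi)):\xi\in\Xi\}$. These sets are distinct, have size $2\ell$, and pairwise share fewer than $\ell$ elements. Put $\bar f_i(v):=\mathbb E_u[f_i(u)1_v(u)]$, and write $\bar f_i(\mathcal A)$ for its sum over $v\in\mathcal A$.

*Step 1: each slack is a sparse part plus sunflowers.* Start with the vector $\bar f_i\in\mathbb R_+^{\mathcal C}$. While its support has more than $t$ words, choose a sunflower $Y$ with $L$ members in the support. Subtract the largest multiple $\beta_Y$ of the indicator vector of $Y$ that keeps the vector nonnegative. Each subtraction shrinks the support. We obtain a family $\mathcal Y_i$ of at most $n$ sunflowers, and a nonnegative remainder whose support $E_i$ has at most $t$ words.

*Step 2: most sign functions vanish somewhere on every sunflower.* Call $\chi$ *good* if every sunflower in $\mathcal Y_0\cup\dots\cup\mathcal Y_N$ meets $Z_\chi:=\{v:F_\chi(v)=0\}$.

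Choose $\chi$ uniformly at random. Fix a sunflower and condition on the signs of its core, which has size $j<\ell$. Each member has $2\ell-j\ge j$ further elements, and $2\ell-j\equiv j\pmod 2$. The signs of these elements therefore cancel the core sum with probability at least $4^{-\ell}$. These events are independent for different members. Hence

$$\Pr[\chi\text{ is not good}]\le(N+1)\,n\,\exp(-4^{-\ell}L)\le\frac1{4\ell}.$$

Since $\mathbb E_\chi F_\chi(v)=2\ell$ and $F_\chi\le4\ell^2$, it follows that $\mathbb E[F_\chi(v)\mid\chi\text{ good}]\ge\ell\ge1$ for every word $v$.

For good $\chi$, Step 1 gives

$$\bar f_i(\mathcal C\setminus E_i)\le L\sum_{Y\in\mathcal Y_i}\beta_Y\le L\,\bar f_i(Z_\chi).$$

The right side of (5) equals $M^{-3}$ on $\phi^{-1}(Z_\chi)$. Consequently,

$$\sum_i\mu_i^{\chi\zeta s}\,\bar f_i(\mathcal C\setminus E_i)\le LM^{-3}\qquad\text{for good }\chi\text{ and all }\zeta,s. \tag{6}$$

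*Step 3: approximating $1_v$.* From now on, $\chi$ is uniform among the good sign functions, and $\zeta$ is independent and uniform in $\mathbb F$. Define

$$G_v:=\mathbb E_{\chi,\zeta}\sum_{i:\,v\in E_i}\mu_i^{\chi\,\zeta\,v(\zeta)}f_i\ \in V,\qquad \vartheta_v:=\mathbb E_\chi F_\chi(v)+M^{-3}\ge1.$$

We compare $G_v/\vartheta_v$ with $1_v$.

First suppose that $\phi(u)=v$. By (5),

$$\vartheta_v-G_v(u)=\mathbb E_{\chi,\zeta}\sum_{i:\,v\notin E_i}\mu_i^{\chi\,\zeta\,v(\zeta)}f_i(u)\ \in[0,\vartheta_v].$$

Thus $(1-G_v(u)/\vartheta_v)^2\le\vartheta_v-G_v(u)$. Group the words by the value $s=v(\zeta)$, which has $M^2$ possibilities, and apply (6):

$$\sum_v\mathbb E_u\big[1_v\,(1-G_v/\vartheta_v)^2\big]\le\mathbb E_{\chi,\zeta}\sum_s\sum_i\mu_i^{\chi\zeta s}\bar f_i(\mathcal C\setminus E_i)\le\frac LM. \tag{7}$$

Next suppose that $\phi(u)\ne v$. These two words agree at $\zeta$ with probability less than $\ell/M$, so (5) gives

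$$0\le G_v(u)\le4\ell^3/M+M^{-3}\le5\ell^3/M.$$

Moreover, $|E_i|\le t$ and (5) imply that, for every $u$,

$$\sum_vG_v(u)\le t\,\mathbb E_{\chi,\zeta}\sum_s\sum_i\mu_i^{\chi\zeta s}f_i(u)\le t\,(4\ell^2+M^{-1})\le5\ell^2t.$$

Multiplying the two bounds and using $\vartheta_v\ge1$, we obtain

$$\sum_{v\ne\phi(u)}(G_v(u)/\vartheta_v)^2\le25\ell^5t/M. \tag{8}$$

By (7) and (8), $\sum_v\|1_v-G_v/\vartheta_v\|^2\le(L+25\ell^5t)/M=O(M^{-1/2})$. □

We now combine the scenarios.

**Definition 3.** A *test family* of length $d$ consists of an $\ell$-code $\mathcal C$, a finite set $U$, vectors $w(u)\in\{0,1\}^d$ for $u\in U$, and, for each $\omega\in\Omega$:

- a map $\phi_\omega:U\to\mathcal C$ that takes every value equally often;
- a coordinate projection $\pi_\omega$ such that $\pi_\omega w(u)=\sigma(\phi_\omega(u))$ for all $u$.

The family has *width at least $\varrho$* if $\mathbb C^U$ contains an orthonormal system of at least $\varrho$ functions, each of which is a function of $\phi_\omega(u)$ for some $\omega$.

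Appending zeros to all $w(u)$ increases the length and changes nothing else.

**Proposition 1.** *Take a test family of width at least $\varrho$. Let $\mathcal R_0$ be a polyhedron with $w\in\mathbb R^d$ among its variables, described by equations and $N$ inequalities, where $\ln(N+1)\le M^{1/(4\ell)}$. Assume that*

- *(P1) $\operatorname{dist}_\infty(\pi_\omega w,K)\le M^{-9}$ for every $\omega$ and every point of $\mathcal R_0$;*
- *(P2) for some $\tau\in\{\frac12,1\}$ and every $u\in U$, there is a point $z_u\in\mathcal R_0$ whose $w$-part is $\tau w(u)$.*

*Then*

$$\dim\operatorname{aff}\{z_u:u\in U\}+1\ \ge\ \varrho-C_\ell M^{-1/2}Sn.$$

*Proof.* Let $V\subseteq\mathbb C^U$ be the span of the functions $u\mapsto f(z_u)$ with $f$ affine. Its dimension is the left side of the claimed inequality. It contains $f_0:=1$ and the slacks $f_1,\dots,f_N$ of the inequalities at the points $z_u$.

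Fix $\omega$. By (4), (P1) and $M\ge4\ell$, every point of $\mathcal R_0$ satisfies

$$\tau^{-1}\alpha_{\chi\zeta s}^T\pi_\omega w\ge-8\ell^2M^{-5}\ge-M^{-3}.$$

Apply the affine Farkas lemma to this inequality and evaluate at the points $z_u$. By (4), this gives (5) with $\phi=\phi_\omega$, so Lemma 1 applies.

Let $\mathcal H_\omega$ be the space of functions of $\phi_\omega$, and let $\Pi$ be the orthogonal projection onto $V$. The functions $\sqrt n\,1_v$ form an orthonormal basis of $\mathcal H_\omega$. By Lemma 1, the restriction of $I-\Pi$ to $\mathcal H_\omega$ has squared Hilbert–Schmidt norm at most $C_\ell M^{-1/2}n$. Hence every orthonormal system in $\mathcal H_\omega$ satisfies

$$\sum_\psi\|(I-\Pi)\psi\|^2\le C_\ell M^{-1/2}n.$$

Take the orthonormal system of Definition 3 and assign each member to one scenario whose space contains it. Summing over the scenarios gives

$$\dim V=\operatorname{tr}\Pi\ge\sum_\psi\|\Pi\psi\|^2=\sum_\psi\big(1-\|(I-\Pi)\psi\|^2\big)\ge\varrho-C_\ell M^{-1/2}Sn.\qquad\square$$

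### 3.2 Two test families

In the first family, a test point is a polynomial in several variables, and a scenario reads it along a curve. The number of scenarios may be far larger than the length.

**Lemma 2.** *Let $m,D\ge1$, $\ell\ge3D$, $\emptyset\ne\mathcal I\subseteq\mathcal P_\ell$ and $S\le M^{mD}$. There is a test family with code $\mathcal C=\mathcal P_{3D}\times\mathcal I$, length $M^{3m+9}$ and width at least $(1-M^{-D})Sn$. For each $u$, the second component of $\phi_\omega(u)$ is the same for all $\omega$.*

*Proof.* Identify the scenarios with distinct tuples $\omega=(\omega_1,\dots,\omega_m)\in(\mathcal P_D)^m$. Let $U=\mathcal I\times\mathcal P_{3D}\times(\mathcal P_{2D})^m$. For $u=(j,A_0,A_1,\dots,A_m)$, set

$$\phi_\omega(u):=\Big(A_0+\sum_{i=1}^m\omega_iA_i,\ j\Big)\in\mathcal C.$$

Since $j$ and $A_0$ range freely, $\phi_\omega$ takes every value equally often.

Define $\tilde u:\mathbb F\times\mathbb F^m\to\Sigma$ by

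$$\tilde u(\xi,\eta):=\Big(A_0(\xi)+\sum_{i=1}^m\eta_iA_i(\xi),\ j(\xi)\Big).$$

Index $w(u)$ by three points of $\mathbb F^{m+1}$ and three symbols of $\Sigma$. An entry equals 1 exactly when $\tilde u$ takes these three symbols at these three points. The length is $M^{3m+9}$. We have $\phi_\omega(u)(\xi)=\tilde u(\xi,\omega_1(\xi),\dots,\omega_m(\xi))$, so $\sigma(\phi_\omega(u))$ is a subvector of $w(u)$ whose positions depend only on $\omega$. This defines $\pi_\omega$.

Call a linear functional $\Lambda:\mathcal P_{3D}\to\mathbb F$ *regular* if there is no nonzero $\Delta\in\mathcal P_D$ such that $\Lambda$ vanishes on $\Delta\mathcal P_{2D}$. There are fewer than $M^D$ choices of $\Delta$, and each subspace $\Delta\mathcal P_{2D}$ has dimension $2D$. Hence at least a fraction $1-M^{-D}$ of the functionals are regular.

For $\omega\in\Omega$, $j_0\in\mathcal I$ and regular $\Lambda$, define

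$$\psi_{\omega,j_0,\Lambda}(u):=\sqrt{|\mathcal I|}\ \mathbb 1[j=j_0]\,\exp\Big(\frac{2\pi\sqrt{-1}}M\,\Lambda\Big(A_0+\sum_{i=1}^m\omega_iA_i\Big)\Big).$$

This is a function of $\phi_\omega(u)$ with norm 1. Different values of $j_0$ give disjoint supports.

Suppose that $(\omega,\Lambda)$ and $(\omega',\Lambda')$ define the same linear functional of $(A_0,\dots,A_m)$. Varying $A_0$ gives $\Lambda=\Lambda'$. Varying $A_i$ then shows that $\Lambda$ vanishes on $(\omega_i-\omega_i')\mathcal P_{2D}$, so $\omega_i=\omega'_i$ by regularity. Distinct pairs therefore give distinct characters, which are orthogonal. The system is orthonormal and has at least $(1-M^{-D})Sn$ members. □

The second family gives each scenario its own block of coordinates.

**Lemma 3.** *Let $\mathcal J$ be a set of size $J$, with $JH\le M^\ell$. There is a test family with code $\{v_{j,h}:j\in\mathcal J,\ 1\le h\le H\}$ of size $JH$, length $SM^9$ and width at least $J+S(H-1)J$. For each $u$, the index $j$ of $\phi_\omega(u)$ is the same for all $\omega$.*

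*Proof.* Choose $JH$ distinct words in $\mathcal P_\ell\times\{0\}$. Let $U=\mathcal J\times\{1,\dots,H\}^\Omega$. For $u=(j,(h_\omega)_\omega)$, set $\phi_\omega(u):=v_{j,h_\omega}$, and let $w(u)$ be the concatenation of the $S$ signatures $\sigma(\phi_\omega(u))$. The functions

$$\sqrt J\,\mathbb 1[j=j_0]\qquad\text{and}\qquad\sqrt J\,\mathbb 1[j=j_0]\exp\big(2\pi\sqrt{-1}\,l\,h_\omega/H\big),$$

for $j_0\in\mathcal J$, $\omega\in\Omega$ and $1\le l<H$, form the required orthonormal system. □

### 3.3 The instances and the main theorems

Take a test family padded to length $p_0<p$. Write $x=(w,a)$ with $w\in\mathbb R^{p_0}$, and $y=(y_0,b)$ with $b\in\mathbb R^{q-1}$. Let $\mathcal J$ index the coordinates of $(a,b)$, so that $J:=|\mathcal J|=p-p_0+q-1$. Let $\mathbf e_j$ be the corresponding unit vectors.

All our instances have the form

$$\mathcal Q_\omega(x)=\min\Big\{y_0:\ y\ge0,\ \bigvee_{h=1}^H\Big(-y_0\mathbf 1\le\pi_\omega w-\Gamma_h\tbinom ab\le y_0\mathbf 1\Big)\Big\}, \tag{9}$$

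where every column of $\Gamma_h\in\{0,1\}^{M^9\times J}$ is zero or the signature of a word. The recourse is fixed and complete, and each term has $2M^9$ rows. Only $\pi_\omega$ depends on the scenario.

**Lemma 4.** *Suppose that $M^9\le p^\epsilon$. If $\mathcal R$ is a $\kappa p^{-\epsilon}$-strong formulation of (9), then $\mathcal R_0:=\mathcal R\cap\{\theta=0\}$ satisfies (P1).*

*Proof.* Take a solution of (3) and sum its rows over $h$. This gives

$$\Big\|\pi_\omega w-\sum_h\Gamma_h\tbinom{a^h}{b^h}\Big\|_\infty\le\sum_hy_0^h.$$

Since $a^h,b^h\ge0$, the sum inside the norm lies in $K$. Hence

$$\underline{\mathcal Q}_\omega(x)\ge\operatorname{dist}_\infty(\pi_\omega w,K)\ge0. \tag{10}$$

On $\mathcal R_0$, for every $\omega$, we therefore have $\kappa\,\underline{\mathcal Q}_\omega(x)\le\underline{\mathcal Q}(x)\le\kappa p^{-\epsilon}\le\kappa M^{-9}$. Together with (10), this proves (P1). □

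From now on, fix $0<\epsilon<1$ and assume that

$$1\le q\le p^{1/\epsilon},\qquad 1\le S\le p^{1/\epsilon},\qquad 2\le H\le p^{1/\epsilon}. \tag{11}$$

We take $p$ sufficiently large. Every $o(1)$ term tends to zero as $p\to\infty$, uniformly under (11).

*Parameters for Lemma 2.* Set

$$m=\lceil4/\epsilon^2\rceil,\qquad D=\lceil5(m+3)/\epsilon^2\rceil,\qquad \ell=3D\lceil2/\epsilon^2\rceil,\qquad p_0=\lfloor p^{\epsilon/2}\rfloor.$$

Given a target $n_0$ with $p^\epsilon/2\le n_0\le2p^{2/\epsilon}$, let $M$ be the largest prime with $M^{3D}\le n_0$. By the prime number theorem,

$$M^{3D}=(1-o(1))\,n_0\ge p^\epsilon/4. \tag{12}$$

It follows that

$$M^{3m+9}\le n_0^{\epsilon^2/5}\le p_0,\qquad M^{mD}\ge(p^\epsilon/4)^{m/3}\ge S,\qquad M^\ell\ge(p^\epsilon/4)^{2/\epsilon^2}\ge p+q.$$

Thus Lemma 2 applies, its vectors fit into $p_0$ coordinates, and $M^9\le p^{\epsilon/2}$. Also, $\ell$ depends only on $\epsilon$, and $M$ is at least a fixed positive power of $p$. Hence there is $\epsilon'>0$, depending only on $\epsilon$, such that $N\le2^{p^{\epsilon'}}$ implies $\ln(N+1)\le M^{1/(4\ell)}$.

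**Theorem 1** (Scenario-wise valid formulations). *For each $0<\epsilon<1$ there is $\epsilon'>0$ such that the following holds. For all large $p$ and all $q,S,H$ satisfying (11), there is a second stage (2) with fixed complete recourse, data in $\{0,\pm1\}$ and at most $p$ rows per term, with this property. For every ambiguity set with $\kappa>0$, every scenario-wise valid, $\kappa p^{-\epsilon}$-strong formulation with at most $2^{p^{\epsilon'}}$ inequalities has*

$$k\ge(1-o(1))\,k_{\rm hull}.$$

*Proof.* Call a pair $(h,j)$ *available* if $h<H$, or if $h=H$ and $j$ indexes a coordinate of $b$. The number of available pairs is

$$n_0=(H-1)(p-p_0)+H(q-1)=(1-o(1))\,k_{\rm hull}/S.$$

Use this target and Lemma 2 with $\mathcal I=\{0\}$, so that $n=M^{3D}\le n_0$. Assign the words injectively to available pairs. If $v$ is assigned to $(h,j)$, let column $j$ of $\Gamma_h$ be $\sigma(v)$. All other columns are zero.

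For $u\in U$, put $x_u:=(\frac12w(u),\frac12\mathbf 1)$. We claim that $\overline{\mathcal Q}_\omega(x_u)=0$ for every $\omega$. Suppose that $\phi_\omega(u)$ is assigned to $(h,j)$, and write $\mathbf e_j=(a',b')$.

- At the binary point $(w(u),a')$, the vector $y=(0,b')$ satisfies term $h$.
- At the binary point $(0,\mathbf 1-a')$, the vector $y=0$ satisfies term $H$, because the columns of $\Gamma_H$ that multiply $a$ are zero.

Both points have recourse value zero, and their midpoint is $x_u$. Convexity and (10) prove the claim.

By scenario-wise validity, $\mathcal R_0$ contains a point $z_u$ with first-stage part $x_u$. So (P2) holds with $\tau=\frac12$, and (P1) holds by Lemma 4. The coordinates $a$ and $\theta$ are constant on the points $z_u$, so their affine hull has dimension at most $p_0+k$. Proposition 1 gives

$$p_0+k+1\ge\big(1-M^{-D}-C_\ell M^{-1/2}\big)Sn.$$

The result follows from (12) and $p_0=o(p)$. □

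The test points in this proof are fractional, so cuts that combine scenarios could remove them. In the next theorem they are binary.

**Theorem 2** (Arbitrary valid formulations). *For each $0<\epsilon<1$ there is $\epsilon'>0$ such that the following holds. For all large $p$, all $q,S,H$ satisfying (11), and each case below, there is a second stage with fixed complete recourse, data in $\{0,\pm1\}$ and at most $p$ rows per term, with this property. For every ambiguity set with $\kappa>0$, every valid, $\kappa p^{-\epsilon}$-strong formulation with at most $2^{p^{\epsilon'}}$ inequalities satisfies the stated bound.*

*(i) If $H\ge p^\epsilon$, then $k\ge(1-o(1))\,SH(p+q)=(1-o(1))\,k_{\rm hull}$.*

*(ii) If $q\ge p^\epsilon$, then $k\ge(1-o(1))\,SHq$.*

*(iii) If $S\le p^{1-\epsilon}$, then $k\ge(1-o(1))\,S(H-1)(p+q)$.*

*Proof.* In each case we use (9) and give, for every $u\in U$, a binary point $x_u$ with $w$-part $w(u)$ and with $\mathcal Q_\omega(x_u)=0$ for all $\omega$. Validity then gives (P2) with $\tau=1$, and Lemma 4 gives (P1).

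(i) Take the target $n_0=H$. In Lemma 2, choose $\mathcal I\subseteq\mathcal P_\ell$ of size $J$, which is possible since $M^\ell\ge p+q$, and identify $\mathcal I$ with $\mathcal J$. Label $M^{3D}$ of the terms by the polynomials $B\in\mathcal P_{3D}$, and let column $j$ of $\Gamma_B$ be $\sigma((B,j))$. The remaining matrices are zero.

For $u=(j,A_0,\dots,A_m)$, write $\mathbf e_j=(a',b')$ and put $x_u=(w(u),a')$. If $\phi_\omega(u)=(B,j)$, then $y=(0,b')$ satisfies term $B$. Since $j$ is common to all scenarios, the same point $x_u$ has value zero in all of them. Now $n=M^{3D}J=(1-o(1))H(p+q)$, and Proposition 1 gives

$$p+k+1\ge(1-o(1))\,SH(p+q).$$

The term $p+1$ is negligible because $H\to\infty$.

(ii) Take the target $n_0=H(q-1)$ and $\mathcal I=\{0\}$. Assign the words injectively to pairs $(h,j)$ in which $j$ indexes a coordinate of $b$, and define $\Gamma_h$ as in the proof of Theorem 1. Put $x_u=(w(u),0)$. If $\phi_\omega(u)$ is assigned to $(h,j)$, then $y_0=0$ and $(a,b)=\mathbf e_j$ satisfy term $h$. Since $a$ is constant on the test points, Proposition 1 gives

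$$p_0+k+1\ge(1-o(1))\,SH(q-1).$$

Finally, $p_0+1=o(q)$.

(iii) Here we use different parameters. Let $M$ be the largest prime not exceeding $p^{\epsilon/18}$, and set $\ell=\lceil40/\epsilon^2\rceil$ and $p_0=SM^9\le p^{1-\epsilon/2}$. Then $M^9\le p^{\epsilon/2}$ and $M^\ell\ge2p^{2/\epsilon}\ge JH$. After decreasing $\epsilon'$ if necessary, the condition on $N$ in Proposition 1 again holds.

Use Lemma 3, and let column $j$ of $\Gamma_h$ be $\sigma(v_{j,h})$. For $u=(j,(h_\omega)_\omega)$, write $\mathbf e_j=(a',b')$ and put $x_u=(w(u),a')$. In scenario $\omega$, the vector $y=(0,b')$ satisfies term $h_\omega$. Proposition 1 gives

$$p+k+1\ge J+S(H-1)J-C_\ell M^{-1/2}SHJ.$$

The result follows from $J\ge p-p_0$, $J=(1-o(1))(p+q)$, $p_0=o(p)$ and $H\le2(H-1)$. □

**Remark 2.** The proof of (ii) also works for $H=1$. In this range, even the deterministic equivalent of a two-stage linear program can need $(1-o(1))Sq$ auxiliary variables.

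With one scenario, Theorem 1 extends the exact-formulation bound of Conforti et al. (2020) from two polytopes to polynomially many.

**Corollary 1.** *For $2\le H\le p^{1/\epsilon}$ there are $H$ polytopes in $\mathbb R^{p+1}$, each described by $O(p)$ inequalities, such that every extended formulation of the convex hull of their union with at most $2^{p^{\epsilon'}}$ inequalities has at least $(1-o(1))(H-1)p$ additional variables.*

*Proof.* Take the instance of Theorem 1 with $S=q=1$. Let the $h$-th polytope consist of the points $(x,y_0)\in[0,1]^{p+1}$ that satisfy term $h$. An extended formulation of the convex hull, with $\theta=y_0$, is $0$-strong by convexity of $\underline{\mathcal Q}$.

Since $\Gamma_H=0$, we have $\mathcal Q\le1$ on $[0,1]^p$. The union therefore contains $(x,\mathcal Q(x))$ for every binary $x$, and its convex hull contains the graph of $\overline{\mathcal Q}$. So the formulation is scenario-wise valid, and Theorem 1 applies. □

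## 4. Two-stage distributionally robust semi-continuous programs

Bansal and Mehrotra (2019, Section 4.1) convexify a second stage with $q_1$ semi-continuous variables by listing all $2^{q_1}$ combinations of intervals. This gives a system (3) with $H=2^{q_1}$. The resulting number of variables can be necessary even when each semi-continuous variable has domain $\{0\}\cup\{1\}$.

**Corollary 2.** *Let $q,S\le p^{1/\epsilon}$ and $p^\epsilon\le2^{q_1}\le p^{1/\epsilon}$. There is a second stage with $q$ continuous variables, $q_1$ semi-continuous variables and polynomially many linear rows, with this property. For every ambiguity set with $\kappa>0$, every valid, $\kappa p^{-\epsilon}$-strong formulation with at most $2^{p^{\epsilon'}}$ inequalities has*

$$k\ge(1-o(1))\,S\,2^{q_1}(p+q).$$

*Here strength refers to (3) applied to the $2^{q_1}$ combinations.*

*Proof.* Take the matrices $\Gamma_h$ from Theorem 2(i) with $H=2^{q_1}$, and index them by $h\in\{0,1\}^{q_1}$. Introduce variables $y'\in\{0,1\}^{q_1}$, and put

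$$d_h(y'):=\sum_{i:\,h_i=0}y'_i+\sum_{i:\,h_i=1}(1-y'_i).$$

The second stage minimizes $y_0$ subject to $(y_0,b)\ge0$ and

$$-\big(y_0+d_h(y')\big)\mathbf 1\le\pi_\omega w-\Gamma_h\tbinom ab\le\big(y_0+d_h(y')\big)\mathbf 1\qquad\text{for all }h.$$

The combination $y'=h$ contains the rows of term $h$ of (9). Hence (10) and Lemma 4 remain true.

Consider a test point $x_u$ from the proof of Theorem 2(i) and a scenario $\omega$. Use the same $(y_0,b)$ as there, and let $y'$ be the index of the term used there. The rows for that index hold. For every other index $h$ we have $d_h(y')\ge1$, while $\pi_\omega w(u)$ and $\Gamma_h\mathbf e_j$ are binary vectors, so those rows hold too. Thus $\mathcal Q_\omega(x_u)=0$ for all $\omega$, and Proposition 1 gives the same bound as in Theorem 2(i). □

## 5. Conclusion and Future Work

We asked whether the scenarios and terms of a TSDR-DP can share the variable copies of the hull formulation. When $q$, $S$ and $H$ are polynomially bounded in $p$, a scenario-wise valid formulation of the same strength with at most $2^{p^{\epsilon'}}$ inequalities cannot, in the worst case, save any constant fraction of them. When $H\ge p^\epsilon$, cuts across scenarios do not change this. Both statements hold for every ambiguity set under which each scenario can occur.

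Two questions remain. First, Theorem 2 does not determine the order of growth for arbitrary valid formulations when $H$ is small, $q$ is much smaller than $p$, and $S$ is much larger than $p$. Only Theorem 1 gives the full bound in that range, and Example 1 shows that some instances there do allow sharing.

Second, our formulations must be strong for all first-stage costs. The results therefore do not bound the number of L-shaped iterations for one fixed cost vector. They also do not cover linear formulations that are exact at binary points but weak at fractional points. It would be interesting to determine how many continuous auxiliary variables such formulations need.
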